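\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\spn}{span}

\title{On the optimal convergence rate of global randomized\\
block Kaczmarz methods for matrix equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The global randomized block Kaczmarz (GRBK) algorithm of Niu and Zheng solves
$AXB=C$ from one random block of the equation per iteration. Its complexity is
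the product of a condition number of $A$ and a condition number of $B$. With
Nesterov acceleration the complexity is still a product,
$K_AK_B\log(1/\varepsilon)$. In this paper, we replace the product by a sum. We
give an algorithm with the same sampling, and the same order of storage and of
work per step, whose mean square error decays like $e^{-k/T}$ with
$T=O(\nu_A\nu_B+K_A+K_B)$. Here $\nu_A\le K_A$ and $\nu_B\le K_B$ are variance
parameters; for uniformly sampled partitions they can be taken to be the numbers
of blocks. The rate is optimal up to an absolute constant among all span methods
built from the sampled projections, and the leading constant is optimal when
$\nu_A\nu_B$ dominates. No prescribed stepsizes or momentum in GRBK can remove
the product. For GRBK itself we also improve the known convergence factor, by an
inequality that is sharp in terms of the two one-sided iterations.
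\end{abstract}

\noindent\textbf{Key words.} Matrix equations, randomized block Kaczmarz,
preconditioning, acceleration, mean square convergence, lower bounds

\smallskip
\noindent\textbf{AMS subject classifications.} 15A24, 65F10, 65F45, 68W20

\section{Introduction}
We study the consistent matrix equation
\begin{equation}\label{eq:main}
AXB=C,
\end{equation}
with nonzero $A\in\R^{m\times p}$ and $B\in\R^{q\times n}$, and seek its minimum
norm solution $X_*=A^\dag CB^\dag$. Niu and Zheng \cite{NZ} extended the
randomized Kaczmarz method \cite{SV} to this problem. Their global randomized
block Kaczmarz (GRBK) algorithm draws independent index sets $I_k$ and $J_k$ and
puts
\begin{equation}\label{eq:grbk}
X_{k+1}=X_k+A_{I_k,:}^\dag(C_{I_k,J_k}-A_{I_k,:}X_kB_{:,J_k})B_{:,J_k}^\dag .
\end{equation}
Let $\lambda_A$ and $\lambda_B$ be the smallest nonzero eigenvalues of
$\E[A_{I,:}^\dag A_{I,:}]$ and $\E[B_{:,J}B_{:,J}^\dag]$. Their main result
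\cite[Theorem 2.1]{NZ} has the form
\begin{equation}\label{eq:nz}
\E\|X_k-X_*\|_F^2\le(1-c_Ac_B)^k\|X_0-X_*\|_F^2
\end{equation}
with explicit constants $c_A\le\lambda_A$ and $c_B\le\lambda_B$. They prove
similar estimates for an averaged variant without pseudoinverses (GRABK).

Bao et al.\ \cite[Theorem 4.1]{Bao} treated \eqref{eq:grbk} as a
sketch-and-project method \cite{GR} and obtained the factor
$1-\lambda_A\lambda_B$. The accelerated sketch-and-project method of Richt\'arik
and Tak\'a\v{c}, as analyzed by Gower et al.\ \cite[Theorem 3]{GHRS}, applies to
the same blocks. It gives the factor $1-1/(K_AK_B)$, where $K_A$ and $K_B$,
defined in \eqref{eq:K}, can be chosen at most $1/\lambda_A$ and $1/\lambda_B$.
To our knowledge, this is the best guarantee for methods that see one random
block per iteration. Other methods use more data. The greedy rules of
\cite{WLZ,WZT} inspect the whole residual, and the row-action methods of
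\cite{WLQH} use all of $B$ in each iteration. Xing, Bao and Li \cite{XBL} split
\eqref{eq:main} into $AY=C$ and $XB=Y$ and obtain essentially the slower of the
two unaccelerated one-sided rates. They thus avoid the product, but they read a
full row of $C$ per iteration and store a $p\times n$ matrix.

In this paper, we determine the optimal worst-case rate under the sampling of
GRBK, and attain it with $O(pq)$ working storage. We begin with the notation
needed to state the results.

\subsection{Notation}
We write $\Id$ for the identity, $e_i$ for the coordinate vectors, $\preceq$ for
the semidefinite order, and $\|x\|_M^2=x^TMx$. Unmarked vector norms are
Euclidean. The random sets $I\subseteq\{1,\dots,m\}$ and
$J\subseteq\{1,\dots,n\}$ are independent and have fixed distributions. The
smallest positive values of $\mathbb P(I)$ and $\mathbb P(J)$ are $\pi_A$ and
$\pi_B$.

To treat both algorithms of \cite{NZ} together, fix symmetric positive
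semidefinite weights $W_I$, $W'_J$ with
\[
P_I:=A_{I,:}^TW_IA_{I,:}\preceq\Id,\qquad
Q_J:=B_{:,J}W'_JB_{:,J}^T\preceq\Id ,
\]
and define the block correction
\begin{equation}\label{eq:D}
D_{I,J}(X)=A_{I,:}^TW_I(C_{I,J}-A_{I,:}XB_{:,J})W'_JB_{:,J}^T=P_I(X_*-X)Q_J .
\end{equation}
The \emph{projection weights} $W_I=(A_{I,:}A_{I,:}^T)^\dag$ and
$W'_J=(B_{:,J}^TB_{:,J})^\dag$ make $P_I$ and $Q_J$ orthogonal projectors and
give the correction in \eqref{eq:grbk}. Diagonal weights give that of GRABK. We
abbreviate $P=P_I$, $P_k=P_{I_k}$, and likewise for $Q$, and set
\[
H=\E P,\qquad G=\E Q,\qquad f(X)=\|H^{1/2}(X-X_*)G^{1/2}\|_F^2 .
\]

We assume $\range(H)=\range(A^T)$ and $\range(G)=\range(B)$. For projection
weights this holds as soon as every index can be drawn. We also assume
$X_0=A^\dag AX_0BB^\dag$, for example $X_0=0$. All iterates below then have
their columns in $\range(A^T)$ and their rows in $\range(B)$. Passing to
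orthonormal bases of these spaces, we may and do suppose in the proofs that $H$
and $G$ are positive definite. Their smallest eigenvalues are $\lambda_A$ and
$\lambda_B$.

Following \cite{GHRS}, we describe the sampling by positive constants such that
\begin{equation}\label{eq:munu}
\begin{aligned}
H&\succeq\mu_A\Id, & \E[PH^{-1}P]&\preceq\nu_AH, & \mu_A\nu_A&\le1,\\
G&\succeq\mu_B\Id, & \E[QG^{-1}Q]&\preceq\nu_BG, & \mu_B\nu_B&\le1,
\end{aligned}
\end{equation}
and we put
\begin{equation}\label{eq:K}
K_A=\sqrt{\nu_A/\mu_A},\qquad K_B=\sqrt{\nu_B/\mu_B},\qquad \nu=\nu_A\nu_B .
\end{equation}
The matrix $\hat P=H^{-1/2}PH^{-1/2}$ has mean $\Id$, so
$\E\hat P^2\succeq\Id$, and therefore $1\le\nu_A\le K_A\le1/\mu_A$. Since
$\hat P\preceq c\,\Id$ implies $\hat P^2\preceq c\hat P$, we also have
\begin{equation}\label{eq:crit}
P\preceq cH\ \text{ almost surely}\quad\Longrightarrow\quad
\E[PH^{-1}P]\preceq cH .
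\end{equation}
With $c=1/\lambda_A$ this shows that $\mu_A=\lambda_A$ and the smallest $\nu_A$
satisfy \eqref{eq:munu}. Thus \eqref{eq:munu} does not restrict the problem.
With $c=1/\pi_A$ it shows that $\nu_A=1/\pi_A$ and
$\mu_A=\min\{\lambda_A,\pi_A\}$ are always admissible. The same holds for $B$.

\subsection{Kronecker product}
We use the rules $\vc(MXN)=(N^T\otimes M)\vc(X)$ and
$(M\otimes N)(M'\otimes N')=MM'\otimes NN'$. A Kronecker product of positive
semidefinite matrices is positive semidefinite. Hence $0\preceq M\preceq M'$ and
$0\preceq N\preceq N'$ imply
\begin{equation}\label{eq:mono}
\langle X,MXN\rangle_F\le\langle X,M'XN'\rangle_F\quad\text{for all }X .
\end{equation}
In particular,
\begin{equation}\label{eq:equiv}
\lambda_A\lambda_B\|X-X_*\|_F^2\le f(X)\le\|X-X_*\|_F^2 .
\end{equation}

\subsection{Contributions}
A \emph{step} draws a fresh pair $(I,J)$, evaluates one of $D_{I,J}(Y)$, $P_IY$
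or $YQ_J$ for a $p\times q$ matrix $Y$, and forms a bounded number of linear
combinations. For dense data and blocks of size at most $\tau\le\min\{p,q\}$ it
costs $O(\tau pq)$ operations, as does an iteration of GRBK.

Our main result, Theorem~\ref{th:main}, concerns a global randomized
preconditioned block Kaczmarz (GRPBK) algorithm. For any chosen
$\delta\in(0,1]$, its convergence factor per step is at most $e^{-1/T}$, where
\begin{equation}\label{eq:T}
T=(1+\delta)^2\Bigl(\nu_A\nu_B+\frac{46}{\delta^2}(K_A+K_B)\Bigr).
\end{equation}
Table~\ref{tab} compares this with the earlier rates. Theorem~\ref{th:lower}
shows that each of the three terms in \eqref{eq:T} is necessary, and that the
coefficient of $\nu_A\nu_B$ is asymptotically optimal. Theorem~\ref{th:barrier}
shows that GRBK with arbitrary prescribed stepsizes and momentum remains subject
to the product $K_AK_B$. Theorem~\ref{th:adapt} gives a variant that needs no
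spectral information. Finally, Theorem~\ref{th:grbk} improves the factor
$1-\lambda_A\lambda_B$ for the unchanged iteration \eqref{eq:grbk}.

\begin{table}[htb]
\centering
\caption{Order of the number of steps per constant reduction of the error.}
\label{tab}
\smallskip
\begin{tabular}{llc}
\toprule
Method & General case & Example of Remark~\ref{re:example}\\
\midrule
GRBK \cite{NZ,Bao} & $1/(\lambda_A\lambda_B)$ & $d^6$\\
Accelerated sketch-and-project \cite{GHRS} & $K_AK_B$ & $d^4$\\
GRPBK (Theorem~\ref{th:main}) & $\nu_A\nu_B+K_A+K_B$ & $d^2$\\
\bottomrule
\end{tabular}
\end{table}

The algorithm draws on several known ideas. Fahrbach, Fu and Ghadiri \cite{FFG}
precondition a sampled Kronecker regression problem by the exact normal matrix,
which they invert through its factors. Applying an inverse Hessian by a
stochastic inner iteration is the idea of \cite{ABH}. Our inner iteration is an
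averaged accelerated stochastic gradient method of the kind studied in
\cite{DFB,Jain,VF}. We analyze it directly, since we need its mean as an
operator and cannot afford a logarithmic loss.

\subsection{Outline}
Section~\ref{sec:grbk} sharpens the analysis of GRBK. Section~\ref{sec:new}
constructs GRPBK and proves the main theorem. Section~\ref{sec:lower} gives the
lower bounds, and Section~\ref{sec:con} concludes.

\section{The global randomized block Kaczmarz algorithm}\label{sec:grbk}
We first ask how far \eqref{eq:nz} can be improved without changing the
algorithm. In this section we use projection weights, so that
$x_k=\vc(X_k-X_*)$ satisfies
\[
x_{k+1}=(\Id-Q_k\otimes P_k)x_k .
\]
As observed by Agaskar, Wang and Lu \cite{AWL}, the second moments of the
one-sided iteration $y\mapsto(\Id-P)y$ are propagated exactly by
$\E[(\Id-P)\otimes(\Id-P)]$. Define $\theta_A$ by
\begin{equation}\label{eq:theta}
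\bigl\|\E[(\Id-P)\otimes(\Id-P)]\bigr\|_2=1-(2-\theta_A)\lambda_A ,
\end{equation}
and define $\theta_B$ from $Q$ in the same way. The next theorem shows that this
parameter is submultiplicative.

\begin{theorem}\label{th:grbk}
We have $\lambda_A\le\theta_A\le1$ and $\lambda_B\le\theta_B\le1$, and the GRBK
iterates satisfy
\begin{equation}\label{eq:grbkrate}
\E\|X_k-X_*\|_F^2\le\sqrt{\rank(A)\rank(B)}\,
\bigl(1-(2-\theta_A\theta_B)\lambda_A\lambda_B\bigr)^k\|X_0-X_*\|_F^2 .
\end{equation}
\end{theorem}

\begin{proof}
In this proof a scalar added to a matrix stands for that multiple of $\Id$. Put
\[
H_1=\lambda_A^{-1}H\otimes\Id,\qquad H_2=\lambda_A^{-1}\Id\otimes H,\qquad
F_A=\lambda_A^{-1}\E[P\otimes P],
\]
and define $G_1,G_2,F_B$ from $Q$ likewise. Since $P\otimes(\Id-P)$ and
$(\Id-P)\otimes P$ are positive semidefinite,
\begin{equation}\label{eq:order}
0\preceq F_A\preceq H_i,\qquad H_i\succeq\Id\qquad(i=1,2).
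\end{equation}
By \eqref{eq:theta}, the smallest eigenvalue of $H_1+H_2-F_A$ is $2-\theta_A$.
It is at least $1$ by \eqref{eq:order}. If $u$ is a unit eigenvector of $H$ for
$\lambda_A$, the Rayleigh quotient at $u\otimes u$ is
$2-\E(u^TPu)^2/\lambda_A\le2-\lambda_A$. Hence $\lambda_A\le\theta_A\le1$. The
same statements hold for $B$.

Expanding the right-hand side verifies, for $i=1,2$, the identity
\begin{align*}
2H_i\otimes G_i-F_A\otimes F_B-(2-\theta_A\theta_B)
={}&\tfrac12(2H_i-F_A-2+\theta_A)\otimes(F_B+\theta_B)\\
&+\tfrac12(F_A+\theta_A)\otimes(2G_i-F_B-2+\theta_B)\\
&+(H_i-1)\otimes(G_i-F_B+1-\theta_B)\\
&+(H_i-F_A+1-\theta_A)\otimes(G_i-1).
\end{align*}
The last two terms are positive semidefinite by \eqref{eq:order}. The first two
become so after averaging over $i$, because $H_1+H_2-F_A-2+\theta_A\succeq0$,
and similarly for $B$. Thus
\begin{equation}\label{eq:tensor}
\Omega:=H_1\otimes G_1+H_2\otimes G_2-F_A\otimes F_B
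\succeq(2-\theta_A\theta_B)\Id .
\end{equation}

Let $\mathcal T=\E[(\Id-Q\otimes P)\otimes(\Id-Q\otimes P)]\succeq0$. As $P$ and
$Q$ are independent, a permutation of the four tensor factors turns $\mathcal T$
into $\Id-\lambda_A\lambda_B\Omega$. So \eqref{eq:tensor} gives
$\|\mathcal T\|_2\le1-(2-\theta_A\theta_B)\lambda_A\lambda_B$. Finally,
\[
\E\|x_k\|^2=\vc(\Id)^T\mathcal T^k(x_0\otimes x_0)
\le\|\vc(\Id)\|\,\|\mathcal T\|_2^k\,\|x_0\|^2 ,
\]
where $\Id$ has order $\rank(A)\rank(B)$. This is \eqref{eq:grbkrate}.
\end{proof}

\begin{remark}
The factor in \eqref{eq:grbkrate} is strictly below $1-\lambda_A\lambda_B$
unless $\theta_A=\theta_B=1$. Moreover, $\theta_A=1$ if and only if the
$\lambda_A$-eigenspace of $H$ contains a nonzero subspace that is invariant
under every sampled $P$. Indeed,
\[
H_1+H_2-F_A-\Id=\tfrac12\sum_{i=1}^2\bigl[(H_i-\Id)+(H_i-F_A)\bigr]
\]
is a sum of positive semidefinite terms. It annihilates $\vc(V)$ exactly when
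$HV=VH=\lambda_AV$ and $PV=VP$ almost surely. The range of such a $V\ne0$ is a
subspace as described. Conversely, the projector onto such a subspace can serve
as $V$.
\end{remark}

\begin{remark}
No smaller continuous function of $\lambda_A,\lambda_B,\theta_A,\theta_B$ can
replace the factor in \eqref{eq:grbkrate}. Given $0<\lambda<\theta\le1$, let
$c=\theta$ with probability $\lambda/\theta$ and $c=0$ otherwise. Choose the row
blocks so that $P=\Id-ww^T$ with $w=\sqrt{1-c}\,e_1\pm\sqrt c\,e_j$, where the
sign and $j\in\{2,\dots,d+1\}$ are uniform and all choices are independent. Then
$H=\diag(\lambda,1-\lambda/d,\dots,1-\lambda/d)$, so $\lambda_A=\lambda$ for
large $d$. The norm in \eqref{eq:theta} is the maximum of $\E(w^TVw)^2$ over
$\|V\|_F=1$, and $w^TVw-(1-c)V_{11}$ has second moment at most $1/d$. The norm
therefore tends to $\E(1-c)^2=1-(2-\theta)\lambda$, that is,
$\theta_A\to\theta$. Build $Q$ in the same way from $\lambda',\theta',c'$, and
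take $X_0-X_*=e_1e_1^T$ and $v=x_0\otimes x_0$. Then
\[
\E\|x_k\|^2\ge v^T\mathcal T^kv\ge(v^T\mathcal Tv)^k
=\bigl(\E(1-cc')^2\bigr)^k=\bigl(1-(2-\theta\theta')\lambda\lambda'\bigr)^k .
\]
\end{remark}

If $x_0$ is an eigenvector of $G\otimes H$ for $\lambda_A\lambda_B$, then
$\E\|x_k\|^2\ge\|\E x_k\|^2=(1-\lambda_A\lambda_B)^{2k}\|x_0\|^2$. So no
analysis of GRBK can gain more than a factor of two in the exponent. A larger
gain requires a different iteration.

\section{The global randomized preconditioned block Kaczmarz algorithms}
\label{sec:new}
By \eqref{eq:D}, an average $Z$ of block corrections estimates $H(X_*-X)G$, so
the ideal update is $X+H^{-1}ZG^{-1}$. The two inverses can be applied one after
the other, and neither involves $C$. We apply them approximately, using only
sampled blocks.

Given $Z$, an integer $N_A\ge1$ and $\gamma=1/(4\nu_A)$, start from $U_0=S_0=0$
and compute
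\begin{equation}\label{eq:inner}
Y_j=U_j+\gamma S_j,\qquad R_j=Z-P_jY_j,\qquad
U_{j+1}=Y_j+\tfrac12R_j,\qquad S_{j+1}=S_j+R_j
\end{equation}
for $j=0,\dots,N_A-1$, with independent copies $P_j$ of $P$. The recursion is
linear and acts on each column in the same way. Its average therefore has the
form
\[
\frac1{N_A}\sum_{j=0}^{N_A-1}Y_j=L_AZ
\]
for a random matrix $L_A$ that does not depend on $Z$ and is never formed. The
same recursion with $Q$, $\nu_B$ and $N_B$ defines $L_B$.
Algorithm~\ref{alg} combines the two. It stores a fixed number of $p\times q$
matrices.

\begin{algorithm}[htb]
\caption{One cycle of GRPBK}\label{alg}
\textbf{Input:} $X$, the constants $\nu_A,\nu_B$, a number $t>2$, and positive
integers $N_A,N_B,N_C$.\\
\textbf{Output:} $X^+$, after $N_A+N_B+N_C$ steps.
\begin{algorithmic}[1]
\State Set $\omega=1+(\nu-1)/N_C$ and $\alpha=(1-2/t)^2(1+6/t)^{-4}/\omega$.
\State Draw $N_C$ independent pairs $(I_i,J_i)$ and set
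$Z=N_C^{-1}\sum_iD_{I_i,J_i}(X)$.
\State Compute $V=L_AZ$ by \eqref{eq:inner}, with $N_A$ fresh row blocks.
\State Compute $L_BV^T$ in the same way, with $N_B$ fresh column blocks.
\State Set $X^+=X+\alpha(L_BV^T)^T$.
\end{algorithmic}
\end{algorithm}

The first lemma says how well $L_A$ approximates $H^{-1}$. Its proof combines a
Lyapunov function of the type used in \cite{GHRS,Jain} with the summation
argument of Polyak and Juditsky \cite{PJ}.

\begin{lemma}\label{le:inner}
Let $t>2$, $N_A\ge tK_A$ and $\hat L_A=H^{1/2}L_AH^{1/2}$. Then $\E\hat L_A$ is
symmetric, and
\[
\E\hat L_A\succeq(1-2/t)\Id,\qquad
\E[\hat L_A^T\hat L_A]\preceq(1+6/t)^2\Id .
\]
The same holds for $\hat L_B=G^{1/2}L_BG^{1/2}$ if $N_B\ge tK_B$.
\end{lemma}

\begin{proof}
Write $N=N_A$. Fix a unit vector $w$, put $u=H^{-1/2}w$, and run
\eqref{eq:inner} on the single column $Z=Hu$. Set
\[
x_j=U_j-u,\qquad y_j=Y_j-u=x_j+\gamma S_j,\qquad
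\bar y=\frac1N\sum_{j<N}y_j .
\]
Then $\|u\|_H=1$ and $H^{1/2}\bar y=\hat L_Aw-w$. Let $\E_j$ denote expectation
given $P_0,\dots,P_{j-1}$. We have
\[
R_j=-Hy_j+\xi_j,\qquad \xi_j=(H-P_j)(u+y_j),\qquad \E_j\xi_j=0 .
\]
Summing over $j$ gives
\begin{equation}\label{eq:tele}
NH\bar y=\xi-S_N,\qquad \xi:=\sum_{j<N}\xi_j .
\end{equation}

Define $\Psi_j=\|x_j\|^2+\gamma\|S_j\|_{H^{-1}}^2$, so that
$\Psi_0=\|u\|^2\le1/\mu_A$. From $\E_jR_j=-Hy_j$ we get
\begin{align*}
\E_j\|x_{j+1}\|^2&=\|y_j\|^2-\|y_j\|_H^2+\tfrac14\E_j\|R_j\|^2,\\
\E_j\|S_{j+1}\|_{H^{-1}}^2&=\|S_j\|_{H^{-1}}^2-2S_j^Ty_j+\E_j\|R_j\|_{H^{-1}}^2 .
\end{align*}
Since $\|y_j\|^2-2\gamma S_j^Ty_j\le\|y_j-\gamma S_j\|^2=\|x_j\|^2$, it follows
that
\begin{equation}\label{eq:lyap}
\E_j\Psi_{j+1}\le\Psi_j-\|y_j\|_H^2+\tfrac14\E_j\|R_j\|^2
+\gamma\,\E_j\|R_j\|_{H^{-1}}^2 .
\end{equation}

\emph{The mean.} The expectations of the iterates obey \eqref{eq:inner} with
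every $P_j$ replaced by $H$. Hence $\E L_A$ is a polynomial in $H$, and
$\E\hat L_A$ is symmetric. Inequality \eqref{eq:lyap} also holds for this
deterministic recursion, in which $R_j=-Hy_j$. Its last two terms are then at
most $\frac12\|y_j\|_H^2$, because $H\preceq\Id$ and $\gamma\le\frac14$. So
$\Psi_j$ does not increase along that recursion, and \eqref{eq:tele} yields
$\gamma N^2\|\E\bar y\|_H^2=\gamma\|\E S_N\|_{H^{-1}}^2\le1/\mu_A$. That is,
\begin{equation}\label{eq:bias}
\|(\E\hat L_A-\Id)w\|=\|\E\bar y\|_H\le2K_A/N\le2/t .
\end{equation}
As $w$ is arbitrary, the first inequality of the lemma follows.

\emph{The second moment.} Put $a=\sum_{j<N}\E\|y_j\|_H^2$ and $b=N(1+4/t)$. For
$0\preceq M\preceq H$, the Cauchy--Schwarz inequality and \eqref{eq:bias} give
$|u^TM\,\E\bar y|\le2/t$. Hence
\begin{equation}\label{eq:cross}
\sum_{j<N}\E\|u+y_j\|_M^2\le b+\sum_{j<N}\E\|y_j\|_M^2 .
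\end{equation}
From $P^2\preceq P$ and \eqref{eq:munu},
\[
\E_j\|\xi_j\|^2\le\|u+y_j\|_{H-H^2}^2,\qquad
\E_j\|\xi_j\|_{H^{-1}}^2\le(\nu_A-1)\|u+y_j\|_H^2 .
\]
Apply \eqref{eq:cross} with $M=H-H^2$ and with $M=H$, and use that the $\xi_j$
are martingale differences. This gives
\[
\sum_{j<N}\E\|R_j\|^2\le a+b,\qquad
\sum_{j<N}\E\|R_j\|_{H^{-1}}^2\le\nu_A(a+b),\qquad
\E\|\xi\|_{H^{-1}}^2\le\nu_A(a+b).
\]
Summing \eqref{eq:lyap}, we find $\E\Psi_N\le1/\mu_A-a+\frac12(a+b)$. Therefore
\[
\frac1{4\nu_A}\E\|S_N\|_{H^{-1}}^2+\frac1{2\nu_A}\E\|\xi\|_{H^{-1}}^2
\le\E\Psi_N+\frac{a+b}2\le\frac1{\mu_A}+b .
\]
By \eqref{eq:tele},
\[
N^2\,\E\|\bar y\|_H^2\le\tfrac32\E\|S_N\|_{H^{-1}}^2+3\,\E\|\xi\|_{H^{-1}}^2
\le6K_A^2+6\nu_Ab .
\]
Since $\nu_A\le K_A\le N/t$, we obtain $\E\|\bar y\|_H^2\le6/t+30/t^2$. With
\eqref{eq:bias}, we conclude that
\[
\E\|\hat L_Aw\|^2=1+2u^TH\,\E\bar y+\E\|\bar y\|_H^2
\le1+\frac{10}t+\frac{30}{t^2}\le\Bigl(1+\frac6t\Bigr)^2 .\qedhere
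\]
\end{proof}

The error made by $L_A$ is not amplified by the conditioning of $B$, because
left and right multiplications commute. This is why the two inner lengths can be
chosen separately.

\begin{lemma}\label{le:cycle}
If $N_A\ge tK_A$ and $N_B\ge tK_B$, then Algorithm~\ref{alg} satisfies
\[
\E f(X^+)\le(1-\chi)f(X),\qquad
\chi=\frac1\omega\Bigl(\frac{t-2}{t+6}\Bigr)^4 .
\]
\end{lemma}

\begin{proof}
Let $E=H^{1/2}(X_*-X)G^{1/2}$ and $\hat Z=H^{-1/2}ZG^{-1/2}$. Then
\[
f(X)=\|E\|_F^2,\qquad f(X^+)=\|E-\alpha\hat L_A\hat Z\hat L_B^T\|_F^2 .
\]
By \eqref{eq:D} and the independence of $I$ and $J$, the matrix
$H^{-1/2}D_{I,J}(X)G^{-1/2}$ has mean $E$. By \eqref{eq:munu} and
\eqref{eq:mono}, its expected squared norm is
\[
\bigl\langle X_*-X,\ \E[PH^{-1}P]\,(X_*-X)\,\E[QG^{-1}Q]\bigr\rangle_F
\le\nu\|E\|_F^2 .
\]
Since $\hat Z$ averages $N_C$ independent copies, $\E\hat Z=E$ and
$\E\|\hat Z\|_F^2\le\omega\|E\|_F^2$.

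The matrices $\hat Z$, $\hat L_A$ and $\hat L_B$ are independent. So
Lemma~\ref{le:inner} and \eqref{eq:mono} give
\begin{align*}
\E\langle E,\hat L_A\hat Z\hat L_B^T\rangle_F
&=\bigl\langle E,(\E\hat L_A)E(\E\hat L_B)\bigr\rangle_F\ge(1-2/t)^2\|E\|_F^2,\\
\E\|\hat L_A\hat Z\hat L_B^T\|_F^2
&=\E\bigl\langle\hat Z,\E[\hat L_A^T\hat L_A]\,\hat Z\,\E[\hat L_B^T\hat L_B]\bigr\rangle_F
\le\omega(1+6/t)^4\|E\|_F^2 .
\end{align*}
Thus
$\E f(X^+)\le\bigl(1-2\alpha(1-2/t)^2+\alpha^2\omega(1+6/t)^4\bigr)f(X)$. For
the chosen $\alpha$ the bracket equals $1-\chi$.
\end{proof}

\subsection{The preconditioned algorithm with constant cycle length}
Fix $\delta\in(0,1]$ and repeat Algorithm~\ref{alg}, starting from $X_0$, with
\begin{equation}\label{eq:par}
t=45/\delta,\qquad N_A=\lceil tK_A\rceil,\qquad N_B=\lceil tK_B\rceil,\qquad
N_C=\lceil\delta\nu\rceil .
\end{equation}
The index $k$ below counts all steps, including those of the inner recursions.

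\begin{theorem}\label{th:main}
Let the constants satisfy \eqref{eq:munu}, and let $T$ be given by \eqref{eq:T}.
Let $X_k$ be the result of the last cycle of GRPBK with parameters
\eqref{eq:par} that is completed within $k$ steps, or $X_0$ if there is none.
Then, for every $k\ge0$,
\begin{equation}\label{eq:mainf}
\E f(X_k)\le e^{1-k/T}f(X_0)
\end{equation}
and
\begin{equation}\label{eq:mainF}
\E\|X_k-X_*\|_F^2\le\frac{e^{1-k/T}}{\lambda_A\lambda_B}\,\|X_0-X_*\|_F^2 .
\end{equation}
\end{theorem}

\begin{proof}
We have $t-2\ge43/\delta$ and $(51/43)^4<2$. By convexity in $\delta\in[0,1]$,
\[
\Bigl(\frac{t+6}{t-2}\Bigr)^4\le\Bigl(1+\frac{8\delta}{43}\Bigr)^4\le1+\delta ,
\]
so $1/\chi\le(1+\delta)\omega$. From \eqref{eq:par} and $K_A,K_B\ge1$,
\[
\omega N_C=N_C+\nu-1\le(1+\delta)\nu,\qquad \omega\le\frac{1+\delta}\delta,\qquad
N_A+N_B\le\frac{46}\delta(K_A+K_B).
\]
Hence the cycle length $\ell=N_A+N_B+N_C$ satisfies $\ell/\chi\le T$. Apply
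Lemma~\ref{le:cycle} to each cycle, conditionally on the earlier ones. Since
$\chi\le1$,
\[
\E f(X_k)\le(1-\chi)^{\lfloor k/\ell\rfloor}f(X_0)
\le e^{\chi-k\chi/\ell}f(X_0)\le e^{1-k/T}f(X_0).
\]
This is \eqref{eq:mainf}, and \eqref{eq:mainF} follows from \eqref{eq:equiv}.
\end{proof}

\begin{remark}
Only line 2 of Algorithm~\ref{alg} reads $C$, and the proof shows that
$N_C/\chi\le(1+\delta)^2\nu$. Thus $\E f\le\varepsilon f(X_0)$ is reached after
reading at most $(1+\delta)^2\nu\log(1/\varepsilon)+N_C$ blocks of $C$, whatever
$\mu_A$ and $\mu_B$ are. For projections onto single rows and columns, drawn in
proportion to their squared norms,
$f(X)=\|C-AXB\|_F^2/(\|A\|_F^2\|B\|_F^2)$. In that case \eqref{eq:mainf} bounds
the relative residual with no conditioning in the prefactor.
\end{remark}

\begin{remark}
Take a partition of the rows, sampled with
$\mathbb P(I)=\|A_{I,:}\|_F^2/\|A\|_F^2$. As in \cite{NZ}, put
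$\beta_A=\max_I\|A_{I,:}\|_2/\|A_{I,:}\|_F$. The weights
$W_I=\beta_A^{-2}\|A_{I,:}\|_F^{-2}\Id$ give
$\lambda_A=\sigma_{\min}^2(A)/(\beta_A^2\|A\|_F^2)$, where $\sigma_{\min}$ is
the smallest nonzero singular value. With the same choice for $B$, the best
factor proved in \cite{NZ} for GRABK under this sampling is
$1-\lambda_A\lambda_B$. Theorem~\ref{th:main} covers these weights too, and
GRPBK then uses no pseudoinverse.
\end{remark}

\begin{remark}\label{re:example}
Let $A$ and $B$ be invertible of order $d$, with unit rows and unit columns
respectively, and with smallest singular value $\sigma$. Sample single indices
uniformly. Then we may take $\mu_A=\mu_B=\sigma^2/d$, $\nu_A=\nu_B=d$ and
$K_A=K_B=d/\sigma$. The three quantities in Table~\ref{tab} are $d^2/\sigma^4$,
$d^2/\sigma^2$ and $d^2+2d/\sigma$. For $\sigma=1/d$ they are $d^6$, $d^4$ and
$3d^2$. The last is proportional to the number of unknowns.
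\end{remark}

In general $\nu_A\nu_B+K_A+K_B\le3K_AK_B\le3/(\mu_A\mu_B)$. So the exponent in
Theorem~\ref{th:main} with $\delta=1$ is never worse than those of
\cite{NZ,Bao,GHRS} by more than an absolute factor, and it can be better by an
arbitrarily large one. We have not optimized the constant $46$, and on
well-conditioned problems the earlier bounds may be smaller. The prefactor in
\eqref{eq:mainF} costs $T\log(e/(\lambda_A\lambda_B))$ extra steps,
independently of the target accuracy.

\subsection{The preconditioned algorithm with adaptive cycle length}
Like the method of \cite{GHRS}, the choice \eqref{eq:par} requires $\mu_A$ and
$\mu_B$. Here they enter only through $N_A$ and $N_B$, so they can be avoided by
doubling if full passes over the blocks are allowed. Use the known constants
$\nu_A=1/\pi_A$ and $\nu_B=1/\pi_B$. With
$R_{I,J}=C_{I,J}-A_{I,:}XB_{:,J}$ we have
\[
f(X)=\sum_{I,J}\mathbb P(I)\mathbb P(J)\,
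\langle R_{I,J},W_IR_{I,J}W'_J\rangle_F .
\]
At most $\nu$ pairs have positive probability, and we count each term as one
step.

Set $t=500$ and $N_C=\lceil16\nu\rceil$. A \emph{stage} starting at $X$ runs
independent trials of Algorithm~\ref{alg} from $X$ with $N_A=N_B=2^iN_C$,
$i=0,1,\dots$. It returns the first $X^+$ with $f(X^+)\le f(X)/2$.

\begin{theorem}\label{th:adapt}
Let $0<\varepsilon\le1/2$. The output $X$ of
$\lceil\log_2(1/\varepsilon)\rceil$ stages satisfies
$f(X)\le\varepsilon f(X_0)$. The expected number of steps is at most an absolute
constant times
\[
\Bigl(\frac1{\pi_A\pi_B}+\frac1{\sqrt{\pi_A\lambda_A}}
+\frac1{\sqrt{\pi_B\lambda_B}}\Bigr)\log\frac1\varepsilon .
\]
\end{theorem}

\begin{proof}
The accuracy holds by construction. In the analysis take
$\mu_A=\min\{\lambda_A,\pi_A\}$, so that
$K_A\le\nu+(\pi_A\lambda_A)^{-1/2}$, and do the same for $B$. Let $i_0\ge0$ be
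the first index with $2^{i_0}N_C\ge500\max\{K_A,K_B\}$. For $i\ge i_0$,
Lemma~\ref{le:cycle} applies with
$\chi\ge\frac{16}{17}\bigl(\frac{498}{506}\bigr)^4>\frac78$. By Markov's
inequality, such a trial is rejected with probability at most $1/4$. Trial $i$
takes at most $4\cdot2^iN_C$ steps, including the evaluation of $f(X^+)$. The
expected cost of a stage is therefore at most
\[
4N_C\Bigl(\sum_{i<i_0}2^i+\sum_{i\ge i_0}2^i4^{i_0-i}\Bigr)
\le12\cdot2^{i_0}N_C\le12\max\{N_C,1000K_A,1000K_B\}.
\]
Sum over the stages and add at most $\nu$ steps for $f(X_0)$.
\end{proof}

\section{Worst-case examples}\label{sec:lower}
We now test Theorem~\ref{th:main} against explicit hard problems. Fix constants
with $\nu_A,\nu_B\ge2$, $\mu_A\nu_A\le1$ and $\mu_B\nu_B\le1$. An
\emph{admissible problem} is an equation \eqref{eq:main} with $X_*\ne0$,
together with sampling distributions for which the projection weights satisfy
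\eqref{eq:munu}. All methods start at $X_0=0$. The proofs adapt the classical
chain and Chebyshev constructions \cite{NY,Nes} to random two-sided blocks. As
in those constructions, the dimension may grow with $k$.

\subsection{Span methods}
Define subspaces of $\R^{p\times q}$ by $\mathcal S_0=\{0\}$ and
\[
\mathcal S_{k+1}=\mathcal S_k+P_k\mathcal S_k+\mathcal S_kQ_k
+P_k\mathcal S_kQ_k+\spn\{P_kX_*Q_k\}.
\]
A \emph{span method} is any rule with $X_k\in\mathcal S_k$ for all $k$. It may
use unlimited storage and choose its coefficients adaptively. GRBK, its
accelerated version, and the algorithm of Theorem~\ref{th:main} are span
methods.

\begin{theorem}\label{th:lower}
Let $T_0=\max\{\nu_A\nu_B,K_A/6,K_B/6\}$. For every $k$ there is an admissible
problem on which every span method satisfies
\[
\E\|X_k-X_*\|_F^2\ge\sqrt{\mu_A\mu_B}\,(1-1/T_0)^k\|X_*\|_F^2 .
\]
\end{theorem}

\begin{proof}
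Suppose first that $T_0=\nu_A\nu_B$. Take $A=B=\Id$ of order two and
$X_*=e_1e_1^T$. Let $I=\{1,2\}$ with probability $1/\nu_A$ and $I=\{2\}$
otherwise, and choose $J$ likewise with $\nu_B$. Then $H=\diag(1/\nu_A,1)$ and
$\E[PH^{-1}P]=\Id$, and similarly for $G$, so the problem is admissible. With
probability $(1-1/T_0)^k$ no step has $1\in I$ and $1\in J$. On that event
$\mathcal S_k=\{0\}$, and the bound follows.

By transposition it remains to treat $T_0=K_A/6$. Then $K_A\ge12\nu_A$, so
$\mu_A\nu_A=(\nu_A/K_A)^2\le1/144$. Put $\zeta=1-\sqrt{2\mu_A\nu_A}\in(0,1)$ and
$d=k+2$. Take $B=(1)$ with $J=\{1\}$, take $X_*=e_1$, and let $A$ have order
$d+1$ and rows $a_i^T$, where
\[
a_i=\frac{e_i-\zeta e_{i+1}}{\sqrt{1+\zeta^2}}\quad(i<d),\qquad
a_d=e_d,\qquad a_{d+1}=e_{d+1}.
\]
The set $I$ always contains $d+1$. In addition it contains all odd $i\le d$ with
probability $1/\nu_A$, all even $i\le d$ with probability $1/\nu_A$, and nothing
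more otherwise. Call the first two outcomes active.

The rows of each block are orthonormal, so $H=\diag(A_0^TA_0/\nu_A,1)$, where
$A_0$ is the leading block of order $d$. The matrix $A_0$ is the product of a
diagonal matrix with entries at least $1/\sqrt2$ and a matrix within distance
$\zeta$ of $\Id$. Hence $\sigma_{\min}^2(A_0)\ge(1-\zeta)^2/2=\mu_A\nu_A$, and
$H\succeq\mu_A\Id$. All three projectors satisfy $P\preceq\nu_AH$. By
\eqref{eq:crit} the problem is admissible.

Let $\mathcal V_j=\spn\{a_1,\dots,a_j\}$ for $j\le d$. For $j<d$ an active
projector maps $\mathcal V_j$ into $\mathcal V_{j+1}$ and maps $X_*$ into
$\mathcal V_1$. The inactive projector annihilates both. Thus
$X_k\in\mathcal V_r$, where the number $r$ of active steps is binomial with
parameters $k$ and $2/\nu_A$. The vector $w=\sum_{i=1}^{r+1}\zeta^{r+1-i}e_i$ is
orthogonal to $\mathcal V_r$, so
\[
\|X_k-X_*\|_F^2\ge(w^Te_1)^2/\|w\|^2\ge(1-\zeta^2)\zeta^{2r}.
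\]
Taking expectations gives
\[
\E\|X_k-X_*\|_F^2\ge(1-\zeta^2)\bigl(1-2(1-\zeta^2)/\nu_A\bigr)^k .
\]
Finally, $1-\zeta^2\ge1-\zeta\ge\sqrt{\mu_A\mu_B}$, and
$2(1-\zeta^2)/\nu_A\le4\sqrt2/K_A\le1/T_0$.
\end{proof}

\begin{remark}
We have $T_0\ge(\nu_A\nu_B+K_A+K_B)/13$. For $\varepsilon\le\mu_A\mu_B$,
Theorem~\ref{th:lower} shows that
$\E\|X_k-X_*\|_F^2\le\varepsilon\|X_*\|_F^2$ cannot be guaranteed unless
$k\ge\frac12(T_0-1)\log(1/\varepsilon)$. Together with \eqref{eq:mainF}, this
shows that the worst-case complexity of span methods in this range is
\[
\Theta\bigl((\nu_A\nu_B+K_A+K_B)\log(1/\varepsilon)\bigr).
\]
\end{remark}

\begin{remark}
Let $\rho_*$ be the infimum of all $\rho$ for which some span method has
relative mean square error at most $c\rho^k$ on all admissible problems, with
$c$ depending only on the four constants. Theorems~\ref{th:main}
and~\ref{th:lower} give $1-1/T_0\le\rho_*\le e^{-1/T}$. Suppose that
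$(K_A+K_B)/\nu\to0$, which forces $\nu\to\infty$. Choosing
$\delta=((K_A+K_B)/\nu)^{1/3}$ gives $T/\nu\to1$, and hence
\[
\rho_*=1-\frac{1+o(1)}{\nu_A\nu_B}.
\]
In this regime GRPBK attains the optimal exponent with the exact leading
constant.
\end{remark}

\subsection{Methods that use only two-sided corrections}
A \emph{two-sided linear method} has the form
\[
D_k=D_{I_k,J_k}\Bigl(\sum_{j<k}a_{kj}D_j\Bigr),\qquad
X_k=\sum_{j<k}b_{kj}D_j .
\]
The coefficients are nonrandom, but may depend on the problem. This class
contains GRBK with any prescribed stepsizes and momentum, and the accelerated
method of \cite{GHRS}. The next theorem shows that the product $K_AK_B$ cannot
be removed within it.

\begin{theorem}\label{th:barrier}
Suppose that $\eta:=\sqrt{\mu_A\nu_A\mu_B\nu_B}<1$ and $K_AK_B>16$. For every
$k$ there is an admissible problem on which every two-sided linear method
satisfies
\[
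\E\|X_k-X_*\|_F^2\ge\frac\eta2\Bigl(1-\frac{16}{K_AK_B}\Bigr)^k\|X_*\|_F^2 .
\]
\end{theorem}

\begin{proof}
Let $\phi_j$ be the Chebyshev polynomial of degree $j$, transferred affinely to
$[\eta^2/4,1/4]$, and let $z_0,\dots,z_k$ be the zeros of $\phi_{k+1}$. Write
$z_i=h_ig_i$ with $h_i\in[\mu_A\nu_A/2,1/2]$ and $g_i\in[\mu_B\nu_B/2,1/2]$. Let
$P_\pm$ be block diagonal, with $i$th block the projector onto
$(\sqrt{h_i},\pm\sqrt{1-h_i})^T$. Let $P$ equal $P_+$ or $P_-$ with probability
$1/\nu_A$ each, and $0$ otherwise. Define $Q$ likewise from the $g_i$ and
$\nu_B$. These laws are realized by taking orthonormal bases of the ranges as
blocks of $A$ and $B$. The zero projector is realized by a zero row or column,
or by an extra coordinate as in the previous proof.

The matrix $H_0=(P_++P_-)/2$ has blocks $\diag(h_i,1-h_i)$. So
$H=2H_0/\nu_A\succeq\mu_A\Id$ and $P\preceq\nu_AH$. The same holds for $G$ with
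$G_0=(Q_++Q_-)/2$. Let $X_*$ be block diagonal with all blocks $\diag(1,0)$. By
\eqref{eq:crit} the problem is admissible.

Call step $j$ active if $P_j\ne0$ and $Q_j\ne0$. Condition on the set of active
steps among the first $k$, and let $r$ be its size. An inactive step gives
$D_j=0$. At an active step the two signs are uniform and independent of each
other and of the past, so $Y\mapsto P_jYQ_j$ has conditional mean
$\mathcal H:Y\mapsto H_0YG_0$. By induction, the conditional mean of $X_*-X_k$
is $\varphi(\mathcal H)X_*$ for a polynomial $\varphi$ of degree at most $r$
with $\varphi(0)=1$. Write $\varphi=\sum_{j\le r}c_j\phi_j$. By Jensen's
inequality and the discrete orthogonality of Chebyshev polynomials, the
conditional relative mean square error is at least
\[
\frac1{k+1}\sum_{i=0}^k\varphi(z_i)^2=c_0^2+\frac12\sum_{j=1}^rc_j^2
\ge\frac12\sum_{j=0}^rc_j^2 .
\]
With $\zeta=(1-\eta)/(1+\eta)$ we have
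$|\phi_j(0)|=(\zeta^j+\zeta^{-j})/2\le\zeta^{-j}$. Since $\varphi(0)=1$, the
Cauchy--Schwarz inequality gives $\sum_jc_j^2\ge(1-\zeta^2)\zeta^{2r}$. The
number $r$ is binomial with parameters $k$ and $4/\nu$. Therefore
\[
\frac{\E\|X_k-X_*\|_F^2}{\|X_*\|_F^2}
\ge\frac{1-\zeta^2}2\Bigl(1-\frac{4(1-\zeta^2)}\nu\Bigr)^k .
\]
The claim follows from $\eta\le1-\zeta^2\le4\eta$ and $\eta/\nu=1/(K_AK_B)$.
\end{proof}

\section{Conclusions}\label{sec:con}
The product of condition numbers in \eqref{eq:nz} comes from the form of the
GRBK update and is not forced by its sampling. A sharper analysis gains the
factor $2-\theta_A\theta_B$ in the exponent, and prescribed momentum leads at
best to $K_AK_B$ in the worst case. Allowing the sampled blocks to act on one
side at a time gives $\nu_A\nu_B+K_A+K_B$, which is optimal among span methods.
The lower bounds do not cover methods that choose their blocks adaptively or
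that factorize $A$, $B$ or their Gram matrices. All results assume exact
arithmetic, and we have not tested GRPBK numerically.

\end{document}
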